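\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\thecorollary}{\thetheorem\alph{corollary}}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defect}{def}
\newcommand{\statement}[2]{\begin{equation}\label{#1}%
\parbox[t]{0.86\textwidth}{#2}\end{equation}}

\begin{document}

\begin{center}
{\LARGE\bf An approximate min-max theorem for\\[1mm]
low rank approximation of polynomials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small{\bf Abstract.}
Let $p$ be a continuous homogeneous polynomial of degree $d\geq2$ on a real or
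complex normed space. Let $\delta_r(p)$ be its distance, in the supremum norm on
the unit ball, to the sums of $r$ products of two continuous homogeneous
polynomials of lower degree. We show that there is a subspace $V$ of dimension at
most $k=(2r)^c$ with
\[
\delta_r(p|_V)\leq\delta_r(p)\leq k\,\delta_r(p|_V),
\]
where $c$ depends only on $d$. The same holds for any other way of composing a
homogeneous polynomial from $r$ homogeneous parts. It also holds for the partition
rank of real or complex arrays in the maximum norm, with a subarray in the role of
$V$. As a consequence, algebraic conditions on the restrictions of bounded
polynomials of fixed degree satisfy a {\L}ojasiewicz inequality whose constants
depend neither on the number of variables nor on the norm.

We derive this from a theorem stating that the identities of degree at most $d$
among $m$ homogeneous polynomials come, in a well-conditioned way, from formal
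identities in $(2m)^c$ variables.\par}

\section{Introduction}

Let $E$ be a normed space over $\F\in\{\R,\C\}$. A {\em form} is a continuous
homogeneous polynomial on $E$. The {\em strength} of a form $p$ is the least $r$
for which $p=g_1h_1+\cdots+g_rh_r$, with forms $g_i,h_i$ of positive degree.

This is one of many rank functions, and we treat them together. A {\em shape} of
size $m$ and degree $d$ is a polynomial $\Phi$ in at most $m$ variables, each
carrying a degree between $1$ and $d$, that is homogeneous of degree $d$ with
respect to these degrees. A form {\em has shape} $\Phi$ if it arises from $\Phi$
by substituting forms of the right degrees. Thus strength at most $r$ is described
by shapes of size $2r$, and sums of $r$ products of linear functions by a shape of
size $dr$. Waring rank at most $r$, dependence on $r$ linear functions, and being
a sum of $r$ squares are described by shapes of size $r$.

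We measure forms by the {\em operator norm} $\|p\|:=\sup_{\|x\|\leq1}|p(x)|$. For
a nonempty collection $\cS$ of shapes of the same degree as $p$, put
\begin{equation}
\dist(p,\cS):=\inf\{\|p-q\|\mid q\text{ has a shape in }\cS\},
\end{equation}
where $q$ ranges over forms on the space on which $p$ is defined.

For Euclidean $E=\R^n$, Fernandez de la Vega, Kannan, Karpinski, and Vempala
\cite{FKKV} approximated any $p$ within $\varepsilon\|p\|_B$ by a sum of
$\varepsilon^{-2}$ products of linear functions. Here $\|\cdot\|_B$ is the Bombieri
norm. Schrijver \cite{Sch} strengthened this, and deduced that $p$ is concentrated
on a bounded number of variables after an orthogonal transformation. So the
restriction of $p$ to a suitable subspace of bounded dimension determines
$\dist(p,\cS)$ up to an additive error $\varepsilon\|p\|_B$. This error hides any
distance that is small compared with $\|p\|_B$, and it can be far larger than
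$\|p\|$ itself. For matrices no such error is needed: the distance to rank $r$ is
the $(r+1)$-st singular value, and a restriction to $r+1$ dimensions shows it.

We prove that, up to a factor, this feature of matrices persists for all degrees,
shapes, and norms on $E$:
\statement{main}{for each $d$ there is a $c$ such that for each $m\geq 1$ and each
form $p$ of degree $d$ on a normed space there is a subspace $V$ of dimension at
most $k:=(2m)^c$ with
$\dist(p|_V,\cS)\leq\dist(p,\cS)\leq k\dist(p|_V,\cS)$
for all nonempty collections $\cS$ of shapes of size $m$ and degree $d$.}
The first inequality is true for every $V$. So \eqref{main} is an approximate
min-max relation: if $p$ has no good approximation of low rank, then few variables
certify this. There is no loss in the rank. The statement fails for the Bombieri
norm, as one sees from Schrijver's example $\sum_{i=1}^nx_i^2$.

For matrices in the maximum norm, a result of this kind is the maximal volume
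principle of Goreinov and Tyrtyshnikov \cite{GT}. Their method extends to ranks
that are controlled by matrix flattenings; see Savostyanov \cite{Sav}. Strength is
not such a rank: $x_1\sum_ix_i^2$ has strength $1$, while its flattenings have
rank $n$. For shapes of this kind, the earlier results known to us concern exact
representation. Over $\C$, some bounded number of variables decides whether a form
is a limit of forms of a given shape (Draisma \cite{Dra}), and whether it has that
shape (Blatter \cite{Bla}). For arrays over any field, Karam \cite{Kar} showed
that large partition rank is visible in a subarray of bounded size. Draisma and
Karam \cite{DK} made the size polynomial, with a polynomial loss in the rank; see
\cite{Lin} for subarrays of linear size. Over $\R$ and $\C$ we obtain polynomial
size with no loss in the rank, together with the estimate for distances
(Corollary \ref{arrays}).

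Our main tool, in Section \ref{formal}, is a variant of the small subalgebra
theorem of Ananyan and Hochster \cite{AH}. It covers only identities of bounded
degree, but it has polynomial bounds and it controls norms. (Other variants with
polynomial bounds are due to Lampert and Ziegler \cite{LZ} and to Moshkovitz and
Woodruff \cite{MW}.) In Section \ref{restriction} we combine it with a maximal
volume argument to obtain \eqref{main}. In Section \ref{stability} we deduce a
metric form of Draisma's Noetherianity theorem \cite{Dra}.

\section{Formal identities}\label{formal}

To include arrays, fix $1\leq t\leq d$, and let a {\em space} be a product
$V=V_1\times\cdots\times V_t$ of normed spaces, with the maximum of their norms. A
{\em form} of {\em type} $\alpha\in\N^t$ is a continuous polynomial on $V$ that is
homogeneous of degree $\alpha_i$ in its $i$th argument. Its {\em degree} is
$|\alpha|:=\sum_i\alpha_i$. The forms span an algebra $P(V)$, graded by type. The
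case $t=1$ is that of the introduction.

For $v\in V$, the directional derivative $\partial_v$ is the sum of $t$
{\em components}, one for each factor, and each component maps forms to forms.
Markov's inequality says that if a polynomial of degree at most $h$ is bounded by
$1$ on a real interval of length $2\ell$, then its derivative is bounded there by
$h^2/\ell$. With $\gamma:=2^dd^2$ it gives
\begin{equation}\label{der}
\|\partial_vf\|\leq\gamma\|v\|\|f\|\quad\text{for each form $f$ of degree at most $d$.}
\end{equation}
We also use that any $N$-dimensional normed space has an {\em Auerbach basis}: a
basis of unit vectors whose coordinate functions have norm $1$. By the Hahn--Banach
theorem, any larger normed space then has a projection onto it of norm at most $N$.

We first show that few directions suffice to reverse \eqref{der} on a given space
of forms, even if they must lie near prescribed vectors.

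\begin{lemma}\label{directions}
Let $W$ be a linear space of dimension $N\geq1$ of forms on $V$ of one type, of
degree between $1$ and $d$. Let $u_1,\ldots,u_{2N}$ be in the unit ball of $V$,
and let $0<\tau\leq1$. Then there exist $v_1,\ldots,v_{2N}\in V$ with
$\|v_j-u_j\|\leq\tau$ and
\[
\|w\|\leq100\gamma N^4\tau^{-2}\max_j\|\partial_{v_j}w\|\quad\text{for all }w\in W.
\]
\end{lemma}

\begin{proof}
Take a basis $w_1,\ldots,w_N$ of $W$, and points $z_1,\ldots,z_N$ in the unit ball
at which $|\det(w_i(z_j))|$ is at least half its supremum. By Cramer's rule,
$\|w\|\leq2N\max_i|w(z_i)|$ for $w\in W$. Put
$v_j:=u_j+\frac{\tau}{N}\sum_i\lambda_{ji}z_i$, with the $\lambda_{ji}$ independent
and uniform in the unit ball of $\F$. Let $\kappa:=\dim_{\R}\F$ and
$\delta:=\tau^2/(100\gamma N^4)$.

Let $w\in W$ have norm $1$, and choose $i$ with $|w(z_i)|\geq1/(2N)$. By Euler's
identity, $(\partial_{v_j}w)(z_i)$ is an affine function of $\lambda_{ji}$ whose
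slope has absolute value at least $\tau/(2N^2)$. So the probability that
$\|\partial_{v_j}w\|\leq2\delta$ for all $j$ is at most
$(4\delta N^2/\tau)^{2\kappa N}$. The unit sphere of $W$ has a
$\delta/(2\gamma)$-net of size at most $(6\gamma/\delta)^{\kappa N}$. The product
of these two numbers is $(96/100)^{\kappa N}<1$. Hence for some outcome,
$\max_j\|\partial_{v_j}w\|>2\delta$ throughout the net. As $\|v_j\|\leq2$,
\eqref{der} shows that this maximum exceeds $\delta$ on the whole sphere.
\end{proof}

A {\em free algebra} is a polynomial ring $S$ over $\F$ in finitely many variables,
each having a nonzero type. It is graded by type, and `homogeneous' will refer to
this grading. For $F\in S$, let $|F|$ be the sum of the absolute values of the
coefficients, and let $F_x$ be the partial derivative with respect to the variable
$x$. For any graded space $A$, let $A_\alpha$ be its part of type $\alpha$ and
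$A_{\leq D}$ its part of degree at most $D$. A {\em $D$-morphism} from a graded
algebra $A$ to another is a type-preserving linear map $\iota$, defined on
$A_{\leq D}$, with $\iota1=1$ and with $\iota(fg)=\iota f\cdot\iota g$ whenever
$\deg f+\deg g\leq D$. Norms of such maps are taken over homogeneous elements.

Now fix forms $p_1,p_2,\ldots$ on $V$ (finitely many, possibly none), an infinite
sequence $u_1,u_2,\ldots$ in the unit ball of $V$, and $0<\tau\leq1$. Call a finite
sequence $v=(v_1,\ldots,v_l)$ in $V$ {\em admissible} if $\|v_j-u_j\|\leq\tau$ for
each $j\leq l$. Let $C(v)$ be the smallest subalgebra of $P(V)$ that contains the
$p_i$ and is closed under the components of each $\partial_{v_j}$. A {\em model
over $v$} consists of a free algebra $S=\F[Y\cup Z]$, with $Y$ and $Z$ disjoint,
and a type-preserving homomorphism $\pi:S\to P(V)$, such that
$\pi(Y)\subseteq C(v)$ and $\|\pi x\|\leq1$ for each variable $x$. So
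$\|\pi F\|\leq|F|$ for all $F\in S$.

\begin{theorem}\label{free}
For $0\leq D\leq d$ there is an integer $c_D$, depending only on $D$ and $d$, with
the following property. Let $v$ be admissible, and let $A$ be a subalgebra of
$P(V)$ generated by at most $m$ forms, where $m\geq1$. Then there exist
\begin{enumerate}
\item[\rm(i)] an admissible extension $v'$ of $v$ by at most $(2m)^{c_D}$ vectors,
\item[\rm(ii)] a model $(\F[Y\cup Z],\pi)$ over $v'$ with at most $(2m)^{c_D}$
variables, each of degree at most $D$, and
\item[\rm(iii)] a $D$-morphism $\iota:A\to\F[Y\cup Z]$ of norm at most
$(2m/\tau)^{c_D}$,
\end{enumerate}
such that $\pi\iota$ is the identity and $\iota(A_{\leq D}\cap C(v))\subseteq\F[Y]$.
\end{theorem}

It will be essential that $\tau$ does not occur in (i). The idea of the proof is
to differentiate a relation and to inspect its variables of highest degree. This
idea comes from the polynomiality criterion of Erman, Sam, and Snowden \cite{ESS}.
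Snowden \cite{Sno} proved a polynomiality theorem relative to a subalgebra.

\begin{proof}
We use induction on $D$. For $D=0$ take $S=\F$. Let $D\geq1$. Call a number
{\em small} if it is at most $(2m)^{O(1)}$, and write $a\lesssim b$ if
$a\leq(2m/\tau)^{O(1)}b$. The exponents depend only on $d$. The induction
hypothesis will be used $D+1$ times, each time for an algebra with a small number
of generators. We extend the admissible sequence as we go along. A model over a
sequence is also a model over any extension of it.

Let $M$ be the span of the forms of degree $D$ in $A\cap C(v)$, for the initial
$v$. Its dimension is small. The induction hypothesis gives a model $(S^0,\pi^0)$
and a $(D-1)$-morphism $\iota^0:A\to S^0$.

\medskip\noindent{\em I. Refining a model.}
Let $(S,\pi)$, with $S=\F[Y\cup Z]$, be a model over the current sequence. Assume
that it has a small number of variables, all of degree less than $D$. For each type
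$\alpha$ with $0<|\alpha|<D$ and $\pi(S_\alpha)\neq0$, apply Lemma \ref{directions}
to $\pi(S_\alpha)$ and the next unused $u_j$, and append the resulting vectors to
the sequence. Let $\cD$ be the set of components of the corresponding derivatives.
Then $|\cD|$ is small, and
\begin{equation}\label{reverse}
\|w\|\lesssim\max_{\partial\in\cD}\|\partial w\|
\quad\text{for $w\in\pi(S_\alpha)$ with $0<|\alpha|<D$.}
\end{equation}
(An empty maximum is $0$.) Let $A'$ be the algebra generated by the forms $\pi x$,
$\partial\pi x$, and $\partial f$. Here $x$ runs over the variables of $S$,
$\partial$ over $\cD$, and $f$ over a homogeneous basis of $M$. The induction
hypothesis, applied to $A'$ and the current sequence, gives a model $(S',\pi')$
with $S'=\F[Y'\cup Z']$ and a $(D-1)$-morphism $\iota':A'\to S'$. It satisfies
\begin{equation}\label{inY}
\iota'\pi x,\ \iota'\partial\pi x,\ \iota'\partial f\in\F[Y']
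\quad\text{for }x\in Y,\ f\in M,\ \partial\in\cD.
\end{equation}
Let $\theta:S\to S'$ be the homomorphism with $\theta x:=\iota'\pi x$ for each
variable $x$. Then $\pi'\theta=\pi$ and $|\theta x|\lesssim1$. Moreover,
$\theta G=\iota'\pi G$ if $\deg G<D$. We call $\theta$ a {\em refinement}.

\medskip\noindent{\em II. The effect in degree $D$.}
We treat two cases at once. In the first, $X:=Y\cup Z$, $X':=Y'\cup Z'$, and
$N:=0$. In the second, $X:=Z$, $X':=Z'$, and $N:=M$. Let $F\in S_\alpha$ with
$|\alpha|=D$, and let $\eta$ be the distance from $\pi F$ to $N_\alpha$. Put
\[
\mu_e(F):=\max\{\|\pi F_x\|\mid x\in X,\ \deg x\geq e\},
\]
and define $\mu_e(\theta F)$ likewise, using $\pi'$ and $X'$. We claim that
\begin{equation}\label{step}
\mu_e(\theta F)\lesssim\mu_{e+1}(F)+\eta\quad\text{for }1\leq e<D.
\end{equation}

Fix $y\in X'$ with $\deg y\geq e$. The chain rule gives
\begin{equation}\label{chain}
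(\theta F)_y=\sum_x(\theta x)_y\,\theta(F_x).
\end{equation}
By \eqref{inY} and by comparing degrees, $(\theta x)_y=0$ unless $x\in X$ and
$\deg x\geq\deg y$. If $\deg x=\deg y$, then $(\theta x)_y$ is a scalar, which is
$0$ unless $x$ and $y$ have the same type. Therefore
\[
w:=\sum_{x:\,\deg x=\deg y}(\theta x)_y\,\pi F_x
\]
is a form in $\pi(S)$ of degree $D-\deg y$, and \eqref{reverse} applies to it. By
\eqref{chain}, $\|\pi'((\theta F)_y)-w\|\lesssim\mu_{e+1}(F)$. So it suffices to
show that $\|\partial w\|\lesssim\mu_{e+1}(F)+\eta$ for each $\partial\in\cD$.

Put $\dot x:=\iota'\partial\pi x$, so that $|\dot x|\lesssim1$. If $G\in S$ is
homogeneous of degree at most $D$, then
$\partial\pi G=\sum_x\pi G_x\cdot\partial\pi x$ is an identity in $A'$ of degree
less than $D$. Applying $\iota'$ turns it into the formal identity
\begin{equation}\label{lift}
\iota'\partial\pi G=\sum_x\theta(G_x)\,\dot x.
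\end{equation}
Take $G=F$ and differentiate with respect to $y$. We have
$(\theta(F_x))_y=\sum_z(\theta z)_y\,\theta(F_{xz})$. By \eqref{lift} for $G=F_z$,
we also have $\sum_x\theta(F_{xz})\dot x=\iota'\partial\pi F_z$. Hence, after
applying $\pi'$,
\begin{equation}\label{key}
\pi'\big((\iota'\partial\pi F)_y\big)
=\sum_x\pi'(\dot x_y)\,\pi F_x+\sum_z\pi'\big((\theta z)_y\big)\,\partial\pi F_z.
\end{equation}
Choose $f\in N_\alpha$ with $\|\pi F-f\|=\eta$. Then $(\iota'\partial f)_y=0$:
trivially in the first case, and by \eqref{inY} in the second. So on the left of
\eqref{key} we may replace $\pi F$ by $\pi F-f$, and that side has norm
$\lesssim\eta$. Next, $\dot x_y=0$ unless $x\in X$ and $\deg x>\deg y$, by
\eqref{inY} and because $\partial$ lowers the degree. So the first sum has norm
$\lesssim\mu_{e+1}(F)$. In the second sum, the terms with $\deg z>\deg y$ have
norm $\lesssim\mu_{e+1}(F)$ by \eqref{der}, and the other terms add up to
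$\partial w$. This proves \eqref{step}.

Now refine $D$ times, starting from $S^0$. Let $(S,\pi)$, with $S=\F[Y\cup Z]$,
denote the last model, $v'$ the last sequence, and $\Theta:S^0\to S$ the
composition of the refinements. Let $F\in S^0_\alpha$ with $|\alpha|=D$. Initially
$\mu_D(F)=0$, and refining does not change $\eta$. So by \eqref{step}, after $D-1$
refinements we have $\mu_1\lesssim\eta$. For the last refinement use \eqref{chain},
together with $|\theta G|\lesssim\|\pi G\|$ for $\deg G<D$. This gives
$|(\Theta F)_y|\lesssim\eta$, for all variables $y$ of $S$ in the first case, and
for all $y\in Z$ in the second. The absolute values of the coefficients of the
monomials of $\Theta F$ containing $y$ add up to at most $|(\Theta F)_y|$. So,
writing $\rho:S\to\F[Y]$ for the substitution $Z=0$, the two cases yield
\begin{equation}\label{two}
|\Theta F|\lesssim\|\pi^0F\|\quad\text{and}\quad
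|\Theta F-\rho\Theta F|\lesssim\dist(\pi^0F,M_\alpha).
\end{equation}

\medskip\noindent{\em III. Definition of $\iota$.}
In degrees less than $D$ put $\iota:=\Theta\iota^0$. By \eqref{inY}, this has the
required properties in those degrees. Consider a type $\alpha$ of degree $D$. Put
$L:=\pi^0(S^0_\alpha)$ and $U:=L+A_\alpha$; these spaces have small dimension. By
the first part of \eqref{two}, $\lambda(\pi^0F):=\Theta F$ defines a linear map
$\lambda:L\to S_\alpha$ of norm $\lesssim1$, and $\pi\lambda$ is the identity.

Let $Q$ be a projection of $U$ onto $L$ of small norm. For $f\in M_\alpha$ put
$g(f):=f-\pi\rho\lambda Qf$. Then $g(f)\in C(v')$. By the second part of
\eqref{two}, $|\lambda Qf-\rho\lambda Qf|\lesssim\|f-Qf\|$, and hence
$\|g(f)\|\lesssim\|f-Qf\|$. Add new variables of type $\alpha$ to $Y$, and let
$\pi$ map them to an Auerbach basis of $g(M_\alpha)$. Let $\tilde g(f)$ be the
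linear combination of these variables that is mapped to $g(f)$, and put
\[
\nu f:=\rho\lambda Qf+\tilde g(f)\in\F[Y].
\]
Then $\pi\nu f=f$ and $|\nu f-\lambda Qf|\lesssim\|f-Qf\|$. For $h\in L$ and
$f\in M_\alpha$ we have $f-Qf=(h+f)-Q(h+f)$, and so
\[
|\lambda h+\nu f|\leq|\lambda Q(h+f)|+|\nu f-\lambda Qf|\lesssim\|h+f\|.
\]
Thus $\iota(h+f):=\lambda h+\nu f$ is a well-defined linear map on $L+M_\alpha$, of
norm $\lesssim1$. It maps $M_\alpha$ into $\F[Y]$.

Finally, take a projection of $U$ onto $L+M_\alpha$ of small norm, and an Auerbach
basis of its kernel. For each basis element add a variable of type $\alpha$ to
$Z$. Let $\pi$ map the variable to the basis element, and let $\iota$ map it back.
This extends $\iota$ to $U$, with norm $\lesssim1$ and with $\pi\iota$ the
identity. We do this for each type $\alpha$ of degree $D$.

It remains to check multiplicativity in degree $D$. Let $f,h\in A$ be forms of
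positive degrees adding up to $D$. Then $fh=\pi^0(\iota^0f\cdot\iota^0h)$. Hence
$\iota(fh)=\Theta(\iota^0f\cdot\iota^0h)=\iota f\cdot\iota h$.
\end{proof}

From now on, $c$ denotes an integer that depends only on $d$ and may differ between
statements. When forms are substituted into a homogeneous polynomial $R$, the
variables of $R$ are understood to have the types of those forms.

\begin{corollary}\label{identities}
Let $b_1,\ldots,b_m$ be forms on a space, of degrees between $1$ and $d$. Then
there exist at most $k=(2m)^c$ forms $w_1,w_2,\ldots$ of positive degree and of
norm at most $1$, and homogeneous polynomials $B_j$ with
$b_j=B_j(w_1,w_2,\ldots)$, such that
\[
|R(B_1,\ldots,B_m)|\leq k\,\|R(b_1,\ldots,b_m)\|
\]
for each homogeneous $R$ of degree at most $d$. In particular, each homogeneous
identity of degree at most $d$ among the $b_j$ holds formally for the $B_j$.
\end{corollary}

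\begin{proof}
Apply Theorem \ref{free} with $D=d$, no $p_i$, all $u_j=0$, and $\tau=1$. Let the
$w_i$ be the images of the variables, and put $B_j:=\iota b_j$.
\end{proof}

One of the rank functions in \cite{Sch} requires the summands to have bounded norm.
For strength, such a requirement costs only a polynomial.

\begin{corollary}\label{summands}
A form $p$ of degree $d$ and strength at most $r$, where $r\geq1$, is a sum of at
most $k=(2r)^c$ products $g_ih_i$ of forms of positive degree with
$\sum_i\|g_i\|\|h_i\|\leq k\|p\|$.
\end{corollary}

\begin{proof}
Write $p=b_1b_2+\cdots+b_{2r-1}b_{2r}$ and apply Corollary \ref{identities}. The
polynomial $B_1B_2+\cdots+B_{2r-1}B_{2r}$ has $(2r)^{O(1)}$ monomials, each a
product of at least two variables. Substitute the $w_i$ in it.
\end{proof}

In finite dimension, compactness now shows that a limit of forms of strength $r$
has strength at most $(2r)^c$. This recovers, over $\R$ and $\C$, a polynomial
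bound due to Bik, Draisma, Lampert, and Ziegler \cite{BDLZ}.

\section{Restriction to $k$ variables}\label{restriction}

Let $E=E_1\times\cdots\times E_t$ be a space. For each $i$, let
$\Sigma_i\subseteq E_i$ be a set whose absolutely convex hull is a dense subset of
the closed unit ball. One can always take the ball itself. In $\ell_1^n$ one can
take the standard basis.

\begin{theorem}\label{restrict}
For each $d$ there is a $c$ with the following property. Let $p=(p_1,\ldots,p_m)$
be forms on $E$ of degrees between $1$ and $d$, and let $k:=(2m)^c$. Then there
is a subspace $V=V_1\times\cdots\times V_t$, with $V_i$ spanned by at most $k$
elements of $\Sigma_i$, such that for all forms $b=(b_1,\ldots,b_m)$ on $V$ of
degrees between $1$ and $d$ there exist forms $a=(a_1,\ldots,a_m)$ on $E$, of the
same types, with
\begin{equation}\label{transfer}
\|R(p,a)\|\leq k\,\|R(p|_V,b)\|
\end{equation}
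for each homogeneous polynomial $R$ of degree at most $d$. Moreover, each $a_j$ is
a polynomial in the $p_i$ and their iterated derivatives in directions from $V$.
\end{theorem}

\begin{proof}
Let $l:=(4m)^{c_d}$, with $c_d$ as in Theorem \ref{free}. For $v\in E^l$, let
$\widehat C(v)$ be the smallest subalgebra of $P(E)$ that contains the $p_i$ and is
closed under the components of each $\partial_{v_j}$. We look for $u\in E^l$ and
for a few points that control the norm on $\widehat C(v)_{\leq d}$ for all $v$ near
$u$.

The space $\widehat C(v)_{\leq d}$ is spanned by those products of iterated
derivatives of the $p_i$ in which each factor has positive degree and the total
degree is at most $d$. List them, including the empty product, as functions
$z\mapsto g_1(v;z),\ldots,g_N(v;z)$. Here $N\leq(m(tl+1)^d+1)^d$. Each $g_i$ is a
continuous homogeneous polynomial in $(v,z)$ of degree at most $d^2$. Let $s$ be
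the maximum of $\dim\widehat C(v)_{\leq d}$ over all $v\in E^l$. After renumbering
the $g_i$, the polynomial
\[
\Delta(v;z_1,\ldots,z_s):=\det\big(g_i(v;z_j)\big)_{i,j=1}^s
\]
on $E^{l+s}$ is nonzero. It is homogeneous of degree at most $h:=d^2N$. Give
$E^{l+s}$ the maximum norm, and let $\Lambda>0$ be the supremum of $|\Delta|$ on
its unit ball. Then $|\Delta|\leq3\Lambda$ on the ball of radius $1+1/h$. Markov's
inequality, applied on segments of length $1/h$, gives:
\statement{markov}{on the ball of radius $1+1/(2h)$, the first and second
derivatives of $\Delta$ along any unit vector are at most $6h^3\Lambda$ and
$12h^6\Lambda$ in absolute value.}

We find a sparse point at which $\Delta$ is large by Maurey's sampling method. Let
$\Gamma$ be the set of points of $E^{l+s}$ for which each component in each $E_i$
is an element of $\Sigma_i$ multiplied by a scalar of absolute value at most $1$.
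The convex hull of $\Gamma$ is dense in the unit ball. So it contains a point
$\xi_0$ with $|\Delta(\xi_0)|\geq\frac34\Lambda$. Put $K:=96h^6$. Let
$\omega_1,\ldots,\omega_K$ be independent, finitely supported random elements of
$\Gamma$ with mean $\xi_0$, and put
\[
\xi_i:=\tfrac1K\big(\omega_1+\cdots+\omega_i+(K-i)\xi_0\big).
\]
This is a martingale in the unit ball, with steps of norm at most $2/K$. By
Taylor's formula and \eqref{markov}, each step changes the expectation of $\Delta$
by at most $24h^6\Lambda/K^2$. The total change is at most $\Lambda/4$. So for
some outcome, the point $\xi_K=:(u;z_1,\ldots,z_s)$ satisfies
$|\Delta(\xi_K)|\geq\Lambda/2$. Let $V_i$ be spanned by the at most $K(l+s)$
elements of $\Sigma_i$ used in this outcome. Then all $u_j$ and $z_j$ belong to
the unit ball of $V:=V_1\times\cdots\times V_t$.

Put $\tau:=1/(24h^3)$, and consider any $v\in V^l$ with $\|v_j-u_j\|\leq\tau$ for
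all $j$. By \eqref{markov}, $|\Delta(v;z_1,\ldots,z_s)|\geq\Lambda/4$. By the
maximality of $s$, the functions $g_1(v;\cdot),\ldots,g_s(v;\cdot)$ then form a
basis of $\widehat C(v)_{\leq d}$. So for $f$ in this space and for $\|z\|\leq1$,
Cramer's rule gives
\[
|f(z)|=\Big|\sum_{j=1}^sf(z_j)\,
\frac{\Delta(v;z_1,\ldots,z_{j-1},z,z_{j+1},\ldots,z_s)}{\Delta(v;z_1,\ldots,z_s)}\Big|
\leq12N\,\|f|_V\|.
\]
Restriction to $V$ maps $\widehat C(v)$ onto the algebra $C(v)$ of Section
\ref{formal}, formed with the $p_i|_V$. We conclude:
\statement{inverse}{the restriction map $\widehat C(v)_{\leq d}\to C(v)_{\leq d}$
is bijective, and its inverse $\epsilon_v$ is a $d$-morphism of norm at most $12N$.}

Note that $V$ has been chosen without reference to $b$. Now let $b$ be given, and
let $A$ be the algebra generated by the $2m$ forms $p_i|_V$ and $b_j$. Put $u_j:=0$
for $j>l$, and apply Theorem \ref{free} with $D=d$ to $A$ and the empty sequence.
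This gives an admissible sequence $v$ of length at most $l$, a model
$(\F[Y\cup Z],\pi)$ over $v$, and a $d$-morphism $\iota$. By appending vectors
$u_j$ we may assume that $v$ has length $l$. Let $\rho$ again be the substitution
$Z=0$. As $\pi\rho$ takes its values in $C(v)$, \eqref{inverse} allows us to define
\[
\sigma:=\epsilon_v\,\pi\rho\,\iota .
\]
This is a $d$-morphism $A\to\widehat C(v)$ of norm at most $12N(4m/\tau)^{c_d}$.
Since $\iota(p_i|_V)\in\F[Y]$, we have $\sigma(p_i|_V)=\epsilon_v(p_i|_V)=p_i$. Put
$a_j:=\sigma b_j$. Then $R(p,a)=\sigma(R(p|_V,b))$ for each homogeneous $R$ of
degree at most $d$. The numbers $l$, $s$, $N$, $K$, and $1/\tau$ are all at most
$(2m)^{O(1)}$, so the theorem follows.
\end{proof}

For general $t$, a {\em shape} of size $m$ is a homogeneous element of a free
algebra with at most $m$ variables, each of degree at most $d$. The following
contains \eqref{main}.

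\begin{corollary}\label{minmax}
Let $p$ be a form of degree $d$ on $E$, and let $m\geq1$. Then there is a subspace
$V$ as in Theorem \ref{restrict} such that
\[
\dist(p|_V,\cS)\leq\dist(p,\cS)\leq(2m)^c\dist(p|_V,\cS)
\]
for each nonempty collection $\cS$ of shapes of size $m$ and of the type of $p$.
Moreover, $p$ and $p|_V$ have the same shapes of size $m$.
\end{corollary}

\begin{proof}
Restriction preserves shapes and does not increase norms. For the other direction,
take all $p_i$ equal to $p$. For any shape $\Phi$ and any $b$, \eqref{transfer}
gives an $a$ with $\|p-\Phi(a)\|\leq k\|p|_V-\Phi(b)\|$.
\end{proof}

Suppose that $t=1$ and that $E=\R^n$ is Euclidean, with $n\geq k$. After an
orthogonal transformation, $V$ lies in the span of the first $k$ coordinate vectors.
As in \cite{Sch}, expand $p=\sum_\mu\mu\,p_\mu$ over the monomials $\mu$ in
$x_1,\ldots,x_k$. By the last assertion of Theorem \ref{restrict}, the parts $a_j$
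of the approximation are then polynomials in $x_1,\ldots,x_k$ and the $p_\mu$.

Next consider an array $T\in\F^{n_1\times\cdots\times n_d}$ with $d\geq2$. A
{\em subarray} arises by keeping a subset of the indices in each direction. The
{\em partition rank} of $T$ is the least number of arrays that add up to $T$, each
being a product of two functions of complementary nonempty sets of the $d$ indices.
Let $\delta_r(T)$ be the distance from $T$ to the arrays of partition rank at most
$r$, measured by the largest absolute value of an entry.

\begin{corollary}\label{arrays}
For each $r\geq1$, each real or complex array $T$ of order $d$ has a subarray $T'$
with sides at most $k=(2r)^c$ such that $\delta_r(T)\leq k\,\delta_r(T')$, and such
that $T$ has partition rank at most $r$ whenever $T'$ does. The same holds for
slice rank and for tensor rank.
\end{corollary}

\begin{proof}
Take $t=d$ and $E_i=\ell_1^{n_i}$, with $\Sigma_i$ the standard basis. Arrays are
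the forms of type $(1,\ldots,1)$, and their operator norm is the largest absolute
value of an entry. For each of the three ranks, having rank at most $r$ is
described by shapes of size $dr$. Apply Corollary \ref{minmax}.
\end{proof}

We note that the factor in Corollary \ref{minmax} cannot be brought below $2$ by
allowing a larger bound $k$ on the dimension. Let $T$ be the real $n\times n$
matrix with entries $2$ at the positions $(i,i)$ and $(i,i+1)$, indices modulo $n$,
and $0$ elsewhere, and change the sign of one entry $2$. For a real matrix of rank
at most $1$, the product of the entries at these $2n$ positions is nonnegative. So
$\delta_1(T)\geq2$. On the other hand, let $V_1\subseteq\ell_1^n$ have dimension at
most $k$. An Auerbach basis shows that there is an $i$ with
$|z_i|\leq\frac kn\|z\|$ for all $z\in V_1$. The $2n-1$ positions other than
$(i,i)$ form a path, so some $\pm1$ matrix of rank $1$ agrees with $T$ in sign on
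all of them. On $V_1\times\ell_1^n$, this matrix has distance at most $1+2k/n$
from $T$.

\section{Stability of algebraic conditions}\label{stability}

Let $t=1$. Fix $s\geq1$ and degrees $d_1,\ldots,d_m$ between $1$ and $d$. We
consider tuples $p=(p_1,\ldots,p_m)$ of forms of these degrees, with
$\|p\|:=\max_i\|p_i\|$. For $v\in E^s$, let $p[v]$ be the vector of coefficients of
the polynomials $p_i(z_1v_1+\cdots+z_sv_s)$ in $z_1,\ldots,z_s$. Let $\Psi$ be a
polynomial map from such vectors to some $\F^N$, with $\Psi(0)=0$. Define
\begin{equation}
\begin{split}
\cX(E)&:=\{p\mid\Psi(p[v])=0\text{ for all }v\in E^s\},\\
\defect(p)&:=\sup\{\|\Psi(p[v])\|_2\mid\|v_1\|,\ldots,\|v_s\|\leq1\}.
\end{split}
\end{equation}
For $s=1$ this includes any system of homogeneous equations among the $p_i$, such
as $p_1p_2=p_3p_4$. By Draisma's theorem \cite{Dra}, it includes, on
finite-dimensional spaces, every nonempty Zariski closed class of tuples that is
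closed under linear substitutions of the variables. That theorem says that
membership in such a class is decided on a bounded number of variables. We show
that the same is true of the distance to the class.

\begin{theorem}\label{loj}
There exist $k$, $\Gamma$, and $\beta>0$, depending only on $s$, the $d_i$, and
$\Psi$, such that for each normed space $E$ and each tuple $p$ on $E$:
\begin{enumerate}
\item[\rm(i)] $\dist(p,\cX(E))\leq k\dist(p|_V,\cX(V))$ for some subspace $V$ of
dimension at most $k$;
\item[\rm(ii)] if $\|p\|\leq1$, then $\dist(p,\cX(E))\leq\Gamma\defect(p)^{\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that there is an $m'$, depending only on $s$ and the $d_i$, such that
\statement{param}{for each normed space $V$, each $q\in\cX(V)$ equals $\Phi(b)$ for
a tuple $b$ of at most $m'$ forms on $V$ and a tuple $\Phi$ of shapes such that
$\Phi(a)\in\cX(E)$ for each $E$ and all forms $a$ on $E$ of the right degrees.}
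This is a version of the unirationality theorem of Bik, Draisma, Eggermont, and
Snowden \cite{BDES}. We prove it by the argument of Bik, Draisma, and Eggermont
\cite{BDE}, which also works over $\R$.

Start with $b=q$ and with $\Phi$ the identity. At any stage we have $q=\Phi(b)$
with $b=(b_1,\ldots,b_n)$. For any $a$, the vector $\Psi(\Phi(a)[v])$ is a fixed
polynomial function of $a[v]$, and this function vanishes at all $b[v]$. So we are
done if no nonzero polynomial vanishes at all $b[v]$.

Otherwise, let $G$ be such a polynomial of minimum degree. Denote by $y_{i,\alpha}$
its variable for the coefficient of $z^\alpha$ in $b_i(z_1v_1+\cdots+z_sv_s)$. Let
$e$ be the largest degree of a $b_i$ for which some $y_{i,\alpha}$ occurs in $G$.
For $v\in V^s$ and $\lambda\in\F^s$, consider the identity
\[
G(b[v_1+\lambda_1x,\ldots,v_s+\lambda_sx])=0\quad(x\in V).
\]
Each argument of $G$ here is a polynomial in $x$. Let $\mathcal B$ consist of the
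homogeneous parts of these polynomials of degrees $1,\ldots,e-1$. So
$|\mathcal B|\leq dns^d$. The part of degree $e$ of the identity reads
\[
\sum_{i:\,\deg b_i=e}\kappa_ib_i+H=0,\qquad
\kappa_i:=\sum_{|\alpha|=e}\binom e\alpha\lambda^\alpha
\frac{\partial G}{\partial y_{i,\alpha}}(b[v]),
\]
where $H$ is a homogeneous polynomial in the forms in $\mathcal B$. By the
minimality of $G$, we can choose $v$ so that one of the partial derivatives
appearing here is nonzero. Then we can choose $\lambda$ so that the corresponding
$\kappa_i$ is nonzero. Hence $b_i$ can be expressed in the other $b_j$ and the
forms in $\mathcal B$. Remove $b_i$ from $b$, add the forms in $\mathcal B$, and
adjust $\Phi$.

Let $n_e$ count the forms of degree $e$ in $b$. Each step decreases
$(n_d,\ldots,n_1)$ lexicographically, and each such vector has only finitely many
possible successors. By K\H{o}nig's lemma, only finitely many vectors can be
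reached from the initial one. This proves \eqref{param}.

Now apply Theorem \ref{restrict} to $p$, with $\max(m,m')$ in place of $m$
(repeating forms if necessary). This gives $k$ and $V$. For $q=\Phi(b)\in\cX(V)$ as
in \eqref{param}, it gives an $a$ with $\|p-\Phi(a)\|\leq k\|p|_V-q\|$. As
$\Phi(a)\in\cX(E)$, this proves (i).

For (ii), identify $V$ with $\F^n$, where $n\leq k$, by an Auerbach basis. Then
$\|x\|\leq\|x\|_1\leq k\|x\|$ on $V$. For tuples $q$ on $\F^n$, let $\dist_1(q)$
and $\defect_1(q)$ be the distance to $\cX(\F^n)$ and the defect, both taken with
respect to the $\ell_1$-norm on $\F^n$. Then
\[
\dist(p|_V,\cX(V))\leq k^d\dist_1(p|_V)\quad\text{and}\quad
\defect_1(p|_V)\leq\defect(p).
\]
Moreover, $p|_V$ belongs to the compact semialgebraic set of tuples of norm at most
$1$ on $\ell_1^n$. On this set, $\dist_1$ and $\defect_1$ are continuous and
semialgebraic. If $\defect_1(q)=0$, then the polynomial map $v\mapsto\Psi(q[v])$
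vanishes near $0$, hence everywhere, so that $\dist_1(q)=0$. Under these conditions
the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives
$\dist_1\leq\Gamma_n\defect_1^{\beta_n}$ on this set, for some $\Gamma_n$ and
$\beta_n>0$. As only the values $n\leq k$ occur and $\defect_1$ is bounded on each
of these sets, (ii) follows from (i).
\end{proof}

Unlike Theorem \ref{restrict}, this argument gives no polynomial bound on $k$,
because of the descent in the proof of \eqref{param}. We also made no attempt to
optimize the exponents $c$, which grow quickly with $d$.

\end{document}
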